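# Sharp Memory Bounds for Smooth Recursive Estimation of Mixed Fractional Vasicek Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** The maximum likelihood estimator of the drift parameters $(\alpha,\beta)$ in the mixed fractional Vasicek model uses the whole observed path at every update. This paper asks how closely its limit variances can be approached with only $n$ real numbers in memory, when the horizon is not known in advance. We take $\beta>0$ and a known Hurst index $H\ne1/2$. We allow nonlinear, time-dependent smooth recursions whose normalized errors have Malliavin–Sobolev norms bounded polynomially in $n$. Let $\varepsilon_\alpha,\varepsilon_\beta$ be the permitted relative excess risks. As the smaller one tends to zero, the least possible $n$ is equivalent to
$$\frac{2H+1}{2\pi^2(4H+1)}\log^2\varepsilon_\beta+\frac{1}{4\pi^2}\log^2\varepsilon_\alpha\quad(H>1/2),\qquad \frac{3-2H}{6\pi^2(3-4H)}\log^2\min(\varepsilon_\alpha,\varepsilon_\beta)\quad(H<1/2).$$
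The bound for $\beta$ also holds, without smoothness, for estimators that are asymptotically additive functionals of a linear filter.

**Keywords:** Mixed fractional Vasicek model, Recursive estimation, Lower bound, Rational approximation

## 1. Introduction

In the classical Vasicek model the drift can be estimated efficiently without storing the data: besides the current observation, the likelihood needs only the running integrals of $X$ and $X^2$. Models of volatility and interest rates often add a fractional component to the noise, and this convenience is then lost. The mixed fractional Vasicek model is
$$dX_t=(\alpha-\beta X_t)\,dt+d\xi_t,\qquad X_0=0,\qquad \xi=W+B^H,\tag{1}$$
where $\alpha\in\mathbb R$, $\beta>0$, $W$ is a Brownian motion, and $B^H$ is an independent fractional Brownian motion with known index $H\in(0,1)$, $H\neq1/2$.

The likelihood for (1) comes from the canonical representation of Cai, Chigansky and Kleptsyna [5]. Chigansky and Kleptsyna [9] studied the maximum likelihood estimator (MLE) for $\alpha=0$, and Cai and Zhang [7] treated an unknown $H>3/4$. With both drift parameters unknown, Cai, Huang and Xiao [6] showed that the MLE of each is asymptotically normal, with variances
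$$\sigma^2_{\beta,T}=\frac{2\beta}{T},\qquad \sigma^2_{\alpha,T}=\begin{cases}v_HT^{2H-2},&H>1/2,\\ (1+2\alpha^2/\beta)/T,&H<1/2,\end{cases}\tag{2}$$
where $v_H=2H\Gamma(H+\frac12)\Gamma(3-2H)/\Gamma(\frac32-H)$. Their estimator is built from $\int_0^tg(s,t)\,dX_s$, where $g(\cdot,t)$ solves a new integral equation for every $t$. It is natural to try to improve it to a finite-dimensional recursion with the same variances.

Finite-dimensional approximations of fractional noise go back to Carmona and Coutin [8], and Bayer and Breneis [2] obtained errors $e^{-c\sqrt n}$ with $n$ factors. This rate is familiar from the work of Newman [12] and Stahl [15] on rational approximation. The closest lower bound known to us is due to Song [14], who uses Hankel singular values to prove a root-exponential bound for predicting fractional time series with exponential states. These works approximate a given kernel or predictor within a linear class. An estimator need not approximate the noise, and it may use its memory nonlinearly and differently at different times.

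This paper determines the memory needed to approach (2), with the exact leading constant, among smooth recursions satisfying the stability condition of Definition 2.2. In particular, no such recursion attains (2). The costs of the two parameters add when $H>1/2$, while only the larger one is paid when $H<1/2$. The lower bound adapts the mixed-derivative argument of Abelson [1] from communication complexity. The upper bound uses Gaussian quadrature for Markov functions, as in Gonchar [10], on a geometric partition, as in [2].

Section 2 collects the definitions, and Section 3 presents the estimators and the main results. Section 4 contains the proofs, with technical lemmas deferred to the Appendix. Throughout, $\vartheta=(\alpha,\beta)$ ranges over a compact rectangle $\Theta\subset\mathbb R\times(0,\infty)$ with nonempty interior, and $\mu=\alpha/\beta$. We write $\bar{\mathbf E}$ for $\mathbf E_\vartheta$ averaged uniformly over $\Theta$. The Fourier transform is $\hat h(\lambda)=\int h(t)e^{-i\lambda t}dt$, and $\tilde h$ is the Laplace transform. Constants $C$, and those implied by $\asymp$, do not depend on $\vartheta$, $T$, $n$ or the accuracy required.

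## 2. Preliminaries

The noise satisfies $\mathbf E(\int h\,d\xi)^2=\frac1{2\pi}\int|\hat h|^2f\,d\lambda$, where
$$f(\lambda)=1+c_H|\lambda|^{1-2H},\qquad c_H=\Gamma(2H+1)\sin\pi H.$$
The solution of (1) is
$$X_t=\mu(1-e^{-\beta t})+U_t,\qquad U_t=Y_t-e^{-\beta t}Y_0,\tag{3}$$
where $Y$ is centered, Gaussian and stationary, with spectral density $\varphi=f/(\beta^2+\lambda^2)$ in the same normalization. On $\Theta$ we have $\varphi\asymp\varphi_1:=f/(1+\lambda^2)$.

Put $\delta=|2H-1|$, $\lambda_H=c_H^{1/(2H-1)}$ and $m(\lambda)=(1+|\lambda/\lambda_H|^\delta)^{-1}$. Then $1/f=m$ for $H<1/2$, and $1/f=1-m$ for $H>1/2$. Stieltjes inversion gives the known mixture formula (see [11])
$$m(\lambda)=\int_0^\infty\frac{y^2}{y^2+\lambda^2}\,\nu(y)\frac{dy}y,\qquad \nu(\lambda_Hy)=\frac2\pi\,\frac{y^\delta\sin(\pi\delta/2)}{1+2y^\delta\cos(\pi\delta/2)+y^{2\delta}}.\tag{4}$$
Since $\nu(y)\asymp\min(y^\delta,y^{-\delta})$,
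$$\sqrt y\,\nu(y)\varphi_1(y)\asymp w(y):=\min(y^p,y^{-q}),\qquad (p,q)=\begin{cases}(\frac12,\,2H+\frac12),&H>1/2,\\(\frac32-2H,\,\frac32),&H<1/2.\end{cases}\tag{5}$$
The main constant of this paper is
$$\kappa_H=\frac{1}{8\pi^2}\Big(\frac1p+\frac1q\Big)=\begin{cases}\dfrac{2H+1}{2\pi^2(4H+1)},&H>1/2,\\[2mm]\dfrac{3-2H}{6\pi^2(3-4H)},&H<1/2.\end{cases}$$

For $H>1/2$, let $\|b\|_H^2=H(2H-1)\int_0^1\!\int_0^1b(s)b(t)|s-t|^{2H-2}ds\,dt$. Let $b_*$ be the probability density on $(0,1)$ proportional to $(s(1-s))^{1/2-H}$. From [13] we have
$$\langle b,b_*\rangle_H=v_H\int_0^1b(s)\,ds,\qquad b\in L^2(0,1).\tag{6}$$

We next say what it means to keep $n$ numbers in memory.

**Definition 2.1.** A family of estimators $\vartheta_T^*=(\alpha_T^*,\beta_T^*)$, $T>0$, is a *procedure with $n$ registers* if there are twice continuously Fréchet differentiable maps $S_\tau:C[0,\tau]\to\mathbb R^n$ and $\Psi_{\tau,T}:\mathbb R^n\times C[\tau,T]\to\mathbb R^2$ such that
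$$\vartheta_T^*(x)=\Psi_{\tau,T}\big(S_\tau(x|_{[0,\tau]}),\,x|_{[\tau,T]}\big),\qquad 0<\tau<T,\quad x\in C[0,T].$$

An example is any smooth function of $(T,S_T,X_T)$, where $\dot S_t=a(t,S_t,X_t)$ is a smooth nonexplosive system in $\mathbb R^n$.

The normalized errors and the excess risks are
$$F_T=\frac{\beta_T^*-\beta}{\sigma_{\beta,T}},\qquad G_T=\frac{\alpha_T^*-\alpha}{\sigma_{\alpha,T}},$$
$$\mathcal E_\beta=\limsup_{T\to\infty}\sup_\Theta\mathbf E_\vartheta F_T^2-1,\qquad \mathcal E_\alpha=\limsup_{T\to\infty}\sup_\Theta\mathbf E_\vartheta G_T^2-1.$$
Both excess risks are nonnegative for all estimators, by Lemma 5.1.

Some regularity is unavoidable in a memory bound, because a Borel map can store a whole path in one real number. Let $J_j$ be the projection on the $j$-th Wiener chaos under $\mathbf P_\vartheta$, and put $\|F\|_{(k)}^2=\sum_j(1+j)^k\,\mathbf E_\vartheta(J_jF)^2$. Fix any sequence $\gamma_k\ge k+1$, growing as fast as one wishes.

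**Definition 2.2.** A procedure with $n\ge1$ registers is *stable* if, for every $k\geq1$,
$$\limsup_{T\to\infty}\sup_\Theta\max\big(\|F_T\|_{(k)},\|G_T\|_{(k)}\big)\le(n+1)^{\gamma_k}.$$

For a continuous $j$-linear form $\mathcal B$ on $C[0,T]$, put $\|\mathcal B\|^2=\mathbf E\,\mathcal B[U^1,\dots,U^j]^2$, where $U^1,\dots,U^j$ are independent copies of $U$. This is the Hilbert–Schmidt norm on the Cameron–Martin space. If $F$ is of class $C^2$ and $\|F\|_{(2)}<\infty$, its first two Fréchet and Malliavin derivatives agree on that space [4, Chapter 5]. Hence, for $k>2$, Hölder's inequality gives
$$\mathbf E_\vartheta\|DF\|^2+\mathbf E_\vartheta\|D^2F\|^2=\sum_jj^2\,\mathbf E_\vartheta(J_jF)^2\le(\mathbf E_\vartheta F^2)^{1-2/k}\,\|F\|_{(k)}^{4/k}.\tag{7}$$

## 3. Estimators and asymptotic behaviors

### 3.1. A family of recursive estimators

Call $R$ *admissible* if it is nonnegative, not identically zero, and of the form
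$$R(\lambda)=\sum_{j=1}^{K}c_j\frac{\lambda^2}{\lambda^2+\rho_j^2},\qquad c_j\in\mathbb R,\quad\rho_j>0.$$
Put $\mathcal H_jx(t)=x(t)-\rho_j\int_0^te^{-\rho_j(t-s)}x(s)\,ds$ and
$$A_T=\frac1T\sum_jc_j\int_0^T(\mathcal H_jX(t))^2dt,\qquad\psi(\beta)=\frac1{2\pi}\int R\varphi\,d\lambda.$$
The function $\psi$ is smooth and $\psi'<0$. Choose $\Xi\in C_c^\infty(\mathbb R)$ equal to $\psi^{-1}$ near $\{\psi(\beta):\vartheta\in\Theta\}$. Let $b\in L^2(0,1)$ have integral one, with $b\equiv1$ when $H<1/2$. Our estimators are
$$\beta_T^*=\Xi(A_T),\qquad\mu_T^*=\frac1T\int_0^Tb(t/T)X_t\,dt,\qquad\alpha_T^*=\beta_T^*\mu_T^*.\tag{8}$$
If $b$ is a combination of $K'$ powers $s^z$, then (8) has $K+K'+1$ registers. They hold the $K$ exponential averages, the sum $\tau A_\tau$, and the $K'$ integrals $\int_0^\tau t^zX_t\,dt$.

The linearized errors are the following polynomials in $X$ of degree at most two:
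$$F_T^\circ=\frac{A_T-\psi(\beta)}{\psi'(\beta)\,\sigma_{\beta,T}},\qquad G_T^\circ=\frac{\beta(\mu_T^*-\mu)+\mathbf 1_{\{H<1/2\}}\,\mu\,\sigma_{\beta,T}F_T^\circ}{\sigma_{\alpha,T}}.\tag{9}$$

**Theorem 3.1.** *For the estimators (8) and every $k$, we have $\|F_T-F_T^\circ\|_{(k)}+\|G_T-G_T^\circ\|_{(k)}\to0$ uniformly on $\Theta$. With the angle taken in $L^2(\mathbb R)$,*
$$\mathcal E_\beta=\sup_\Theta\tan^2\angle(R\varphi,\varphi/f).$$
*Moreover, $\mathcal E_\alpha=\|b-b_*\|_H^2/v_H$ for $H>1/2$, and $\mathcal E_\alpha\le\mathcal E_\beta$ for $H<1/2$.*

In particular, whenever the right-hand side below is small,
$$\mathcal E_\beta\le C\|(R-1/f)\varphi_1\|_2^2.\tag{10}$$

### 3.2. The number of registers

For $\varepsilon_\alpha,\varepsilon_\beta\in(0,1]$, let $n_*(\varepsilon_\alpha,\varepsilon_\beta)$ be the least number of registers of a stable procedure with $\mathcal E_\alpha\le\varepsilon_\alpha$ and $\mathcal E_\beta\le\varepsilon_\beta$.

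**Theorem 3.2.** *For $H>1/2$, as $\min(\varepsilon_\alpha,\varepsilon_\beta)\to0$,*
$$n_*(\varepsilon_\alpha,\varepsilon_\beta)\sim\kappa_H\log^2\varepsilon_\beta+\frac1{4\pi^2}\log^2\varepsilon_\alpha.$$

**Theorem 3.3.** *For $H<1/2$, as $\min(\varepsilon_\alpha,\varepsilon_\beta)\to0$,*
$$n_*(\varepsilon_\alpha,\varepsilon_\beta)\sim\kappa_H\log^2\min(\varepsilon_\alpha,\varepsilon_\beta).$$

*Remark 1.* The constants depend neither on $\Theta$ nor on $(\gamma_k)$, and they are attained by (8). For $H>1/2$, the information on $\beta$ sits at time scales that stay bounded as $T\to\infty$, and the information on $\alpha$ at scales proportional to $T$. This separation is why neither parameter inflates the variance of the other in [6]. Theorem 3.2 shows that, to leading order, it also prevents them from sharing registers.

*Remark 2.* The second term in Theorem 3.2 is the price of an unknown horizon. If $S_\tau$ may depend on $T$, the single register $\int_0^\tau b_*(t/T)X_t\,dt$ gives $\mathcal E_\alpha=0$. The first term remains, since its proof uses one horizon at a time.

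When the memory is linear, no smoothness is needed, and any number of running sums can be allowed free of charge. A *linear filter with $n$ states* is a family of continuous linear maps $S_t:C[0,t]\to\mathbb R^n$ such that, for $\tau<t$, $S_tx$ is determined by $S_\tau x$ and $x|_{[\tau,t]}$. The filter may depend on $T$.

Call $\beta_T^*$ *additive* over this filter if, uniformly on $\Theta$, the $L^2(\mathbf P_\vartheta)$-distance from $F_T$ to the span of all square-integrable variables $\phi(S_tX,X_t)$, $t\le T$, tends to zero. This is the usual first-order expansion of a moment estimator or of the root of an estimating equation.

**Theorem 3.4.** *Let $H\ne1/2$ and let $n$ be large. Every estimator that is additive over a linear filter with $n$ states satisfies*
$$\mathcal E_\beta\ge n^{-C}\exp\big(-\sqrt{n/\kappa_H}\big),$$
*and some such estimator has $\mathcal E_\beta\le\exp\big(-\sqrt{n/\kappa_H}+Cn^{1/4}\big)$.*

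*Remark 3.* All these results let $T\to\infty$ first, and they count real numbers rather than bits. We make no claim about nonlinear recursions that are neither stable nor additive.

## 4. Proofs of the main results

### 4.1. Proof of Theorem 3.1

Here $R$ and $b$ are fixed, and all estimates are uniform on $\Theta$. By (3), $\mathcal H_jX(t)$ differs from the stationary process
$$Y_t^j=Y_t-\rho_j\int_{-\infty}^te^{-\rho_j(t-s)}Y_s\,ds$$
by a Gaussian variable whose $L^2$ norm decays exponentially in $t$. Thus $TA_T-\sum_jc_j\int_0^T(Y_t^j)^2dt$ is bounded in $L^2$. Also $\sum_jc_j\mathbf E(Y_t^j)^2=\psi(\beta)$.

The cross-covariance $r_{jl}$ of $Y^j$ and $Y^l$ satisfies
$$|\hat r_{jl}|^2=\frac{\lambda^4\varphi^2}{(\lambda^2+\rho_j^2)(\lambda^2+\rho_l^2)}\in L^1(\mathbb R).$$
The formulas of Isserlis and Plancherel give
$$T\,\mathbf E_\vartheta(A_T-\psi(\beta))^2=2\sum_{j,l}c_jc_l\int\Big(1-\frac{|t|}T\Big)_+r_{jl}^2(t)\,dt+o(1)\to\frac1\pi\|R\varphi\|_2^2,$$
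uniformly by Dini's theorem. Since $\psi'(\beta)=-\frac\beta\pi\langle R\varphi,\varphi/f\rangle$ and $\|\varphi/f\|_2^2=\pi/(2\beta^3)$, we obtain
$$\mathbf E_\vartheta(F_T^\circ)^2\to1+\tan^2\angle(R\varphi,\varphi/f).$$

Next,
$$\mu_T^*-\mu=\frac1T\int_0^Tb(t/T)Y_t\,dt-\frac{\mu+Y_0}T\int_0^Tb(t/T)e^{-\beta t}dt.$$
In $L^2$, the last term is $O(T^{-1/2})$, and it is $O(T^{-1})$ when $b\equiv1$. The first term has variance $\frac1{2\pi T}\int|\hat b(\lambda)|^2\varphi(\lambda/T)\,d\lambda$.

For $H>1/2$, this variance is equivalent to $\beta^{-2}T^{2H-2}\|b\|_H^2$, and $\|b\|_H^2=v_H+\|b-b_*\|_H^2$ by (6). For $H<1/2$, it is equivalent to $1/(\beta^2T)$. In that case the two terms of $G_T^\circ$ are, up to $o(1)$ in $L^2$, an odd and an even function of $Y$. So $\lim\mathbf E_\vartheta(G_T^\circ)^2$ is a convex combination of $1$ and $\lim\mathbf E_\vartheta(F_T^\circ)^2$.

It remains to bound the remainders. The variables $Z=\sqrt T(A_T-\psi(\beta))$ and $(\mu_T^*-\mu)/\sigma_{\alpha,T}$ have degree at most two and are bounded in $L^2$. By hypercontractivity, they are bounded in all Malliavin–Sobolev spaces. Taylor's formula gives
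$$F_T-F_T^\circ=T^{-1/2}Z^2\,\Xi_\beta(T^{-1/2}Z),$$
where $\Xi_\beta$ and each of its derivatives are uniformly bounded. By the chain and product rules, this tends to zero in all these spaces. The same follows for $G_T-G_T^\circ$ from
$$\alpha_T^*-\alpha=\beta(\mu_T^*-\mu)+\mu(\beta_T^*-\beta)+(\beta_T^*-\beta)(\mu_T^*-\mu),$$
because $\sigma_{\beta,T}=o(\sigma_{\alpha,T})$ for $H>1/2$. ∎

### 4.2. Proof of the upper bounds in Theorems 3.2 and 3.3

Let $H>1/2$. Take $R$ from Lemma 5.4(a) with $2L=\log(1/\varepsilon_\beta)+C$, and $b$ from Lemma 5.4(b) with $2L=\log(1/\varepsilon_\alpha)+C$. By Theorem 3.1 and (10), the procedure (8) has the required excess risks and the asserted number of registers. For $H<1/2$, take $b\equiv1$ and choose $R$ for $\min(\varepsilon_\alpha,\varepsilon_\beta)$.

These procedures are stable. Indeed, $F_T^\circ$ and $G_T^\circ$ have degree at most two, so the limit in Definition 2.2 is at most $\sqrt2\cdot3^{k/2}\le2^{k+1}$. ∎

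### 4.3. Proof of the lower bound in Theorem 3.2

We will perturb the past in a direction that the registers do not record, and show that a nearly efficient estimator has to react to this perturbation.

Put $\Lambda_\alpha=\log(1/\varepsilon_\alpha)$, $\Lambda_\beta=\log(1/\varepsilon_\beta)$ and $\Lambda=\max(\Lambda_\alpha,\Lambda_\beta)$. Fix $\eta\in(0,1/2)$ and set
$$2L=(1-\eta)\Lambda_\beta,\qquad2L'=(1-\eta)\Lambda_\alpha.$$
Take the $d$ pairs $(u_k,v_k)$ of Lemma 5.6 at level $L$. Take the $d'$ functions $\zeta_k$ and points $t_l$ of Lemma 5.7 at level $L'$. If $\Lambda_\beta<\eta\Lambda$, set $d=0$ and delete everything below that concerns $F_T$. If $\Lambda_\alpha<\eta\Lambda$, do the same with $d'$ and $G_T$. For large $\Lambda$,
$$d+d'\ge(1-C\eta)\big(\kappa_H\Lambda_\beta^2+\Lambda_\alpha^2/(4\pi^2)\big).$$
It therefore suffices to rule out, for large $\Lambda$, a stable procedure with the required risks and $n<d+d'$. Suppose that one exists. Constants may now depend on $\eta$ and $(\gamma_k)$.

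*Step 1: comparison with (8).* Use (8) with $b=b_*$ and an admissible $R$ such that $\|(R-1/f)\varphi_1\|_2\le e^{-2L}$. Its excess risk is zero for $\alpha$, and at most $Ce^{-4L}\le\varepsilon_\beta$ for $\beta$. Also $|\psi'|\asymp1$.

Let $F_T^\circ,G_T^\circ$ be its linearized errors, and let $F_T,G_T$ be the errors of the supposed procedure. Put $\Delta_T=F_T-F_T^\circ$ and $\Delta_T'=G_T-G_T^\circ$. Apply Lemma 5.1 to the average of the two estimators. The parallelogram identity and Theorem 3.1 yield
$$\limsup_T\bar{\mathbf E}\Delta_T^2\le2\mathcal E_\beta+Ce^{-4L},\qquad\limsup_T\bar{\mathbf E}(\Delta_T')^2\le2\mathcal E_\alpha.\tag{11}$$
Now use (7) with a fixed $k>4/\eta$, together with Jensen's inequality, stability and $n\le C\Lambda^2$. This gives
$$\limsup_T\bar{\mathbf E}\|D^2\Delta_T\|^2\le\Lambda^C\varepsilon_\beta^{1-\eta/2},\qquad\limsup_T\bar{\mathbf E}\|D\Delta_T'\|^2\le\Lambda^C\varepsilon_\alpha^{1-\eta/2}.\tag{12}$$

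*Step 2: an unrecorded direction.* For $\tau\in[T/3,2T/3]$, define
$$u_k^\tau(t)=u_k(\tau-t)\min(t_+,1),\qquad\zeta_k^\tau(t)=\tau^{H-1}\zeta_k(t/\tau),\qquad v_k^\tau(t)=v_k(t-\tau).$$
These functions are continuous. The first two vanish outside $(0,\tau)$, and the third vanishes on $(-\infty,\tau]$.

We bound the first two in the norm $|\cdot|_\varphi$ of Lemma 5.2, using $1/\varphi\le\beta^2\min(1,|\lambda|^\delta/c_H)+\lambda^2$. As $\tau\to\infty$, we have $u_k^\tau-u_k(\tau-\cdot)\to0$ in $W^{1,2}(\mathbb R)$. By scaling,
$$|\zeta_k^\tau|_\varphi^2\le C\int|\hat\zeta_k|^2|\lambda|^\delta d\lambda+\tau^{2H-3}\|\zeta_k'\|_2^2.$$
So $|u_k^\tau|_\varphi\le C$ and $|\zeta_k^\tau|_\varphi\le C$ for large $T$.

Fix any path $x$. Since $n<d+d'$, there are real coefficients $a_k,a_k'$, whose largest modulus is $1$, such that
$$h=\sum_ka_ku_k^\tau+\sum_ka_k'\zeta_k^\tau=:u^\tau+\zeta^\tau\qquad\text{satisfies}\qquad DS_\tau(x)[h]=0.$$
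We have $|h|_\varphi\le C\Lambda^2$. Write $u=\sum a_ku_k$, $v=\sum a_kv_k$, $v^\tau=v(\cdot-\tau)$ and $\zeta=\sum a_k'\zeta_k$.

By Definition 2.1, the derivative of $\vartheta_{T'}^*(x+sh+s'v^\tau)$ in $s$ at $s=0$ vanishes for every $s'$ and every $T'>\tau$. Hence
$$D^2F_T(x)[h,v^\tau]=0,\qquad DG_{T'}(x)[h]=0\quad(T'>\tau).\tag{13}$$
The limits in the next two steps are taken as $T\to\infty$. They are uniform in $\tau$, in $\vartheta$ and in the coefficients, and they do not otherwise involve $x$.

*Step 3: the case $\max|a_k|=1$.* We have
$$T\,D^2A_T[h,v^\tau]=2\sum_jc_j\int_\tau^T\mathcal H_jh\;\mathcal H_jv^\tau\,dt.$$
For $t\ge\tau$, we have $|\mathcal H_j\zeta^\tau(t)|\le\tau^{H-1}\|\zeta\|_\infty e^{-\rho_j(t-\tau)}$, so the contribution of $\zeta^\tau$ tends to zero. By Plancherel's theorem, that of $u^\tau$ tends to $\frac1\pi\int R\,\hat u\,\hat v\,d\lambda$. Lemma 5.6, (9) and (13) give
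$$\sqrt T\,|D^2\Delta_T(x)[h,v^\tau]|=\sqrt T\,|D^2F_T^\circ[h,v^\tau]|\ge\Lambda^{-C}e^{-L}.$$
The first inequality of Lemma 5.2 then gives
$$T\sum_k\|D^2\Delta_T(x)[\,\cdot\,,v_k^\tau]\|^2\ge\Lambda^{-C}e^{-2L}.\tag{14}$$

*Step 4: the case $\max|a_k'|=1$.* Put $T_l=\tau e^{t_l}$. With $\Phi_\zeta$ as in Lemma 5.7,
$$DG_{T_l}^\circ[h]=\frac{\beta\,T_l^{-H}}{\sqrt{v_H}}\int_0^\tau b_*(t/T_l)h(t)\,dt=\frac\beta{\sqrt{v_H}}\Phi_\zeta(t_l)+o(1).$$
Indeed, the contribution of $u^\tau$ is $O(T^{1/2-H})$ by the Cauchy–Schwarz inequality. Lemmas 5.7 and 5.2, together with (13), give
$$\sum_l\|D\Delta_{T_l}'(x)\|^2\ge\Lambda^{-C}e^{-2L'}.\tag{15}$$

*Step 5: averaging.* For large $T$ and every $x$, $\vartheta$ and $\tau$, one of (14) and (15) holds. Therefore
$$\Lambda^{-C}\le e^{2L}\,T\sum_k\bar{\mathbf E}\|D^2\Delta_T[\,\cdot\,,v_k^\tau]\|^2+e^{2L'}d'\sup_{T'\ge T/3}\bar{\mathbf E}\|D\Delta_{T'}'\|^2.$$
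Average this over $\tau\in[T/3,2T/3]$. The second inequality of Lemma 5.2 gives
$$\frac3T\int_{T/3}^{2T/3}T\sum_k\|D^2\Delta_T[\,\cdot\,,v_k^\tau]\|^2d\tau\le Cd\,\|D^2\Delta_T\|^2.\tag{16}$$
Letting $T\to\infty$ and using (12), we find
$$\Lambda^{-C}\le\varepsilon_\beta^{\eta/2}+\varepsilon_\alpha^{\eta/2}.$$
Each term that has not been deleted is at most $e^{-\eta^2\Lambda/2}$. This is impossible for large $\Lambda$. ∎

### 4.4. Proof of the lower bound in Theorem 3.3

If $\varepsilon_\beta\le\varepsilon_\alpha$, repeat Section 4.3 with $d'=0$ and $b\equiv1$. The condition $H>1/2$ was used there only for $G_T$ and the functions $\zeta_k$.

If $\varepsilon_\alpha<\varepsilon_\beta$, first shrink $\Theta$ to a rectangle on which $\alpha\ne0$. This preserves stability and the risk bounds. By (9),
$$D^2G_T^\circ=\frac{\mu\sqrt{2\beta}}{\sqrt{1+2\alpha^2/\beta}}\,D^2F_T^\circ,$$
and the factor is bounded away from zero. By Theorem 3.1, the comparison estimator has excess risk at most $Ce^{-4L}$ for $\alpha$ too. So the same proof applies with $G_T,G_T^\circ,\varepsilon_\alpha$ in place of $F_T,F_T^\circ,\varepsilon_\beta$. ∎

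### 4.5. Proof of Theorem 3.4

The estimator (8) is additive over the filter formed by its $K$ exponential averages. The upper bound thus follows from (10) and Lemma 5.4(a).

For the lower bound, define $L$ by $4\kappa_HL^2=n+1$, so that $d=n+1$ in Lemma 5.6. Take $R$ as in Step 1. The first bound in (11) did not use stability. Hence there are points $\vartheta_T\in\Theta$ and finite sums $\bar F_T$ of variables $\phi(S_tX,X_t)$ such that
$$\limsup_T\mathbf E_{\vartheta_T}(\bar F_T-F_T^\circ)^2\le2\mathcal E_\beta+Ce^{-4L}.$$
Put $\Delta_T=J_2(\bar F_T-F_T^\circ)$. Its second derivative is deterministic, and $\|D^2\Delta_T\|^2=2\mathbf E_{\vartheta_T}\Delta_T^2$.

The vector $(S_tX,X_t)$ is affine in $X$, so $J_2\phi(S_tX,X_t)$ is a quadratic polynomial in this vector. Choose $h=u^\tau$ with $S_\tau h=0$, as in Step 2. For $t\ge\tau$, the vector does not change when $h$ is added to the path. For $t\le\tau$, it does not change when $v^\tau$ is added. Therefore $D^2J_2\bar F_T[h,v^\tau]=0$.

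Since $D^2J_2F_T^\circ=D^2F_T^\circ$, Step 3 and (16) give $\|D^2\Delta_T\|^2\ge L^{-C}e^{-2L}$ for large $T$. It follows that $4\mathcal E_\beta\ge L^{-C}e^{-2L}-Ce^{-4L}$, which proves the claim. ∎

## 5. Appendix: Auxiliary results

We start with the information bound behind (2).

**Lemma 5.1.** *For arbitrary estimators, $\liminf_T\bar{\mathbf E}F_T^2\ge1$ and $\liminf_T\bar{\mathbf E}G_T^2\ge1$.*

*Proof.* We use the martingale $M_t=\int_0^tg(s,t)\,d\xi_s$ and the process $Q=\mu-\mu V+Q^U$ of [6, Section 3 and Lemma 5.3]. The log-likelihood ratio of $\vartheta+h$ to $\vartheta$ is
$$h^\top\mathcal R_T-\tfrac12h^\top\langle\mathcal R\rangle_Th,\qquad\mathcal R_T=\Big(M_T,-\int_0^TQ\,dM\Big)^\top.$$
By [9, Sections 2.1 and 3], $T^{-1}\int_0^T(Q^U)^2d\langle M\rangle\to1/(2\beta)$ in probability. By the same source, $\langle M\rangle_T\sim T^{2-2H}/v_H$ for $H>1/2$, and $\langle M\rangle_T\sim T$ for $H<1/2$.

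The integral $\int_0^TV^2d\langle M\rangle$ is the squared Cameron–Martin norm of $\int_0^\cdot e^{-\beta s}ds$ for $\xi$. It is at most the squared norm for $W$, hence at most $1/(2\beta)$. The variable $\int_0^TQ^Ud\langle M\rangle=\int_0^Tg(s,T)U_s\,ds$ has variance at most $C\langle M\rangle_T$, by (3), $\varphi\le f/\beta^2$ and $f\ge1$.

With $\Sigma_T=\operatorname{diag}(\langle M\rangle_T^{-1/2},T^{-1/2})$, it follows that $\Sigma_T\langle\mathcal R\rangle_T\Sigma_T$ converges in probability to
$$\begin{pmatrix}1&0\\0&\frac1{2\beta}\end{pmatrix}\quad(H>1/2),\qquad\begin{pmatrix}1&-\mu\\-\mu&\mu^2+\frac1{2\beta}\end{pmatrix}\quad(H<1/2).$$
By the martingale central limit theorem, the model is locally asymptotically normal, with efficient variances (2).

Let $r_T(\vartheta)=\mathbf 1_\Theta(\vartheta)\mathbf E_\vartheta F_T^2$, and let $P_N$ be uniform on $[-N,N]^2$. Then
$$\int r_T(\vartheta)\,d\vartheta=\iint r_T(\vartheta+\Sigma_Th)\,P_N(dh)\,d\vartheta.$$
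For $\vartheta$ interior to $\Theta$, the lower limit of the inner integral is at least the normalized Bayes risk under $P_N$ in the limiting Gaussian shift experiment [16, Chapter 8]. That risk tends to $1$ as $N\to\infty$. Two applications of Fatou's lemma finish the proof. The argument for $G_T$ is the same. ∎

**Lemma 5.2.** *Let $h,v\in L^2(\mathbb R)$ be continuous, vanish on $(-\infty,0]$, and have integrable Fourier transforms. Put $|h|_\varphi^2=\frac1{2\pi}\int|\hat h|^2/\varphi$. For a continuous linear form $\mathcal A$ and a continuous bilinear form $\mathcal B$ on $C[0,T]$,*
$$|\mathcal A[h]|\le\|\mathcal A\|\,|h|_\varphi,\qquad\int_0^\infty\|\mathcal B[\,\cdot\,,v(\cdot-\tau)]\|^2d\tau\le\|\mathcal B\|^2\sup_\lambda\frac{|\hat v|^2}\varphi.$$

*Proof.* The map $x\mapsto\mathcal A[x-x(0)e^{-\beta\cdot}]$ is integration against a finite signed measure $\sigma$. By (3), $\|\mathcal A\|^2=\frac1{2\pi}\int|\hat\sigma|^2\varphi$. Since $h(0)=0$, we have $\mathcal A[h]=\int h\,d\sigma$. The first bound follows from Fourier inversion and the Cauchy–Schwarz inequality. Similarly, Plancherel's theorem gives
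$$\int_0^\infty\mathcal A[v(\cdot-\tau)]^2d\tau\le\frac1{2\pi}\int|\hat\sigma|^2|\hat v|^2\le\|\mathcal A\|^2\sup\frac{|\hat v|^2}\varphi.$$
Apply this to $\mathcal A=\mathcal B[U^1,\cdot\,]$ and take expectations. ∎

The remaining lemmas are deterministic. Put $\chi(t)=\min(t,1/t)^2$. Call a positive function $N$ on $(0,\infty)$ *moderate* if $N(y)\le C\max(y/y',y'/y)^{3/2}N(y')$ for all $y,y'$. Then $1/N$ is also moderate, and
$$\chi(\lambda/y)N(\lambda)\le CN(y),\qquad\int_0^\infty\chi(\lambda/y)^2N(\lambda)^2\frac{d\lambda}\lambda\le CN(y)^2.\tag{17}$$
The functions $\sqrt y\,\varphi_1(y)$, $\sqrt{y/\varphi_1(y)}$, $y^H$ and $y^{1-H}$ are moderate.

**Lemma 5.3.** *Let $\sigma$ be a positive measure of mass $|\sigma|$ on $[y,ye^\ell]$, and let $r\ge0$ be an integer. There is a positive measure $\sigma'$ on this interval, with at most $r+2$ atoms, such that for all real $\lambda$*
$$\Big|\int\frac{(\sigma-\sigma')(dx)}{x+i\lambda}\Big|\le\frac{4|\sigma|}y\exp\Big(2\ell-\frac{\pi^2r}{\ell+\log4}\Big)\,\chi(|\lambda|/y).$$

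*Proof.* By scaling and continuity, assume that $y=1$ and $\lambda\neq0$. The bound for Zolotarev's problem in [3, Section 3] provides $z_1,\dots,z_{2r}\in[1,e^\ell]$ with
$$\max_{1\le x\le e^\ell}\prod_j\Big|\frac{x-z_j}{x+z_j}\Big|\le2\exp\Big(-\frac{\pi^2r}{\ell+\log4}\Big).$$
Put $P(x)=x^2\prod_j(x+z_j)$ and $\Omega(x)=(x-1)^4\prod_j(x-z_j)/P(x)$.

If $\sigma$ is supported on at most $r+2$ points, keep it. Otherwise, Gaussian quadrature for $\sigma/P$ gives a positive measure $\sigma'$ with $r+2$ atoms that agrees with $\sigma$ on every function $P_1/P$, where $P_1$ is a polynomial of degree at most $2r+3$. These functions include $1$ and $(1-\Omega(x)/\Omega(-i\lambda))/(x+i\lambda)$. So $|\sigma'|=|\sigma|$, and
$$\int\frac{(\sigma-\sigma')(dx)}{x+i\lambda}=\frac1{\Omega(-i\lambda)}\int\frac{\Omega(x)\,(\sigma-\sigma')(dx)}{x+i\lambda}.$$
Now use $|x+i\lambda|\ge1$, $(x-1)^4/x^2\le e^{2\ell}$ and $|\Omega(-i\lambda)|=(1+\lambda^2)^2/\lambda^2\ge1/\chi(|\lambda|)$. ∎

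**Lemma 5.4.** *Let $L$ be large.*

*(a) Some admissible $R$ with at most $4\kappa_HL^2+CL^{3/2}$ terms satisfies $\|(R-1/f)\varphi_1\|_2\le e^{-L}$.*

*(b) For $H>1/2$, some combination $b$ of at most $L^2/\pi^2+CL^{3/2}$ powers $s^z$, $z\ge\frac12-H$, satisfies $\int_0^1b=1$ and $\|b-b_*\|_H\le e^{-L}$.*

*Proof.* Put $\ell=\sqrt L$. It suffices to obtain errors $e^{-L+C\ell}$, since increasing $L$ by $O(\ell)$ changes the counts by $O(L^{3/2})$.

(a) We discretize the probability measure $\nu(y)\,dy/y$ in (4). Choose integer powers $y_-<1<y_+$ of $e^\ell$ with $w(y_\pm)\le e^{-L}$ and $|\log y_\pm|\le CL$.

Move the mass of $(0,y_-)$ to $y_-$. This changes $m(\lambda)$ by at most $1-m(\lambda)\le C\nu(\lambda)$ for $0<\lambda\le y_-$, and by at most $C\nu(y_-)\chi(\lambda/y_-)$ for $\lambda\ge y_-$. Likewise, move the mass of $(y_+,\infty)$ to $y_+$. This changes $m(\lambda)$ by at most $m(\lambda)\le C\nu(\lambda)$ for $\lambda\ge y_+$, and by at most $C\nu(y_+)\chi(\lambda/y_+)$ for $0<\lambda\le y_+$. By (5) and (17), both changes, multiplied by $\varphi_1$, have $L^2$ norm at most $Ce^{-L}$.

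Split $[y_-,y_+]$ into $O(\ell)$ intervals $[y,ye^\ell]$. On each, apply Lemma 5.3 to $\sigma(dx)=\nu(x)\,dx$ with
$$r=\big\lceil\pi^{-2}(\ell+\log4)(L+\log w(y))_+\big\rceil,\tag{18}$$
and replace $\nu(x)\,dx/x$ by $\sigma'(dx)/x$. The case $\lambda=0$ shows that the mass is preserved. Taking real parts, we see that $m$ changes by at most $e^{-L+C\ell}\,\nu(y)\chi(|\lambda|/y)/w(y)$. By (5) and (17), this change, multiplied by $\varphi_1$, has norm at most $e^{-L+C\ell}$.

We obtain a convex combination $m_0$ of functions $\rho_j^2/(\rho_j^2+\lambda^2)$ with $\|(m-m_0)\varphi_1\|_2\le e^{-L+C\ell}$. By (18), its number of terms is at most
$$\frac1{\pi^2}\int_0^\infty(L+\log w(y))_+\frac{dy}y+CL^{3/2}=4\kappa_HL^2+CL^{3/2}.$$
For $H>1/2$, take $R=1-m_0$. For $H<1/2$, take $R=m_0\,\lambda^2/(\lambda^2+\rho^2)$ with $\rho$ small. This function is admissible with one more term, by partial fractions. The extra error tends to zero with $\rho$, because $\varphi_1\in L^2$.

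(b) The binomial series gives
$$b_*(s)=\sum_{l\ge0}\sigma_l\,s^{l+1/2-H},\qquad\sigma_l\asymp(l+1)^{H-3/2}.\tag{19}$$
Thus $b_*(s)=\int s^{x-H}\sigma(dx)$, where $\sigma$ has mass $\sigma_l>0$ at $l+\frac12$.

The substitution $s=e^{-t}$ turns $\|b\|_H^2$ into the quadratic form of $e^{-Ht}b(e^{-t})$ with convolution kernel $H(2H-1)|2\sinh(t/2)|^{2H-2}$. This kernel is integrable, decreases in $|t|$, and is at most $|t|^{2H-2}$. Its Fourier transform is therefore $O(|\lambda|^{1-2H})$. So, for $b_0(s)=\int s^{x-H}\sigma'(dx)$,
$$\|b_*-b_0\|_H^2\le C\int_0^\infty\Big|\lambda^{1-H}\int\frac{(\sigma-\sigma')(dx)}{x+i\lambda}\Big|^2\frac{d\lambda}\lambda.$$

Discard the part of $\sigma$ above $y_+=e^{2L}$. Its transform is $O(\max(\lambda,y_+)^{H-3/2})$, so it contributes at most $Cy_+^{-1/2}$ to the norm. Cover $[\frac12,y_+]$ by $O(\ell)$ consecutive intervals $[y,ye^\ell)$. Each has mass at most $e^{C\ell}y^{H-1/2}$. Apply Lemma 5.3, using (18) with $y^{-1/2}$ in place of $w(y)$. By (17), each interval contributes at most $e^{-L+C\ell}$. The number of atoms is at most $L^2/\pi^2+CL^{3/2}$.

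Finally, $|\int b_0-1|\le C\|b_0-b_*\|_H$ by (6), so $b=b_0/\int b_0$ has the required properties. ∎

We now construct the test functions for the lower bounds. In the next lemma, $p,q>0$ are arbitrary and $w(y)=\min(y^p,y^{-q})$. For large $L$, put $d=\lfloor L^2(1/p+1/q)/(2\pi^2)\rfloor$ and define $y_1<\dots<y_d$ by
$$\frac1{\pi^2}\int_0^{y_k}(L+\log w(y))_+\frac{dy}y=k-\frac12.$$
Let $e_k$ be the function on $[0,\infty)$ with Laplace transform
$$\tilde e_k(z)=\Pi(z)\,\frac{y_k}{z-y_k}\,\frac{z^2y_k^2}{(z+y_k)^4},\qquad\Pi(z)=\prod_{l=1}^d\frac{z-y_l}{z+y_l}.$$
It is a real, decaying exponential polynomial with $e_k(0)=0$, and we extend it by zero. Since $|\Pi(i\lambda)|=1$ and $|\Pi'(i\lambda)|\le d/|\lambda|$,
$$|\hat e_k(\lambda)|\le\chi(|\lambda|/y_k),\qquad\Big|\frac{d}{d\lambda}\hat e_k(\lambda)\Big|\le\frac{Cd}{|\lambda|}\chi(|\lambda|/y_k).\tag{20}$$

**Lemma 5.5.** *Let $N$ be moderate, and let the $a_k$ be real with $\max_k|a_k|=|a_j|=1$. On $I_j=[y_j,(1+L^{-4})y_j]$,*
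$$\Big(\sum_k\frac{a_k\tilde e_k(y)}{N(y_k)}\Big)^2\ge\frac{L^{-C}e^{-L}}{w(y_j)N(y_j)^2}.$$

*Proof.* The density $\omega(t)=\pi^{-2}(L+\log w(e^t))_+$ is at most $L/\pi^2$, and its Lipschitz constant is bounded. So the points $\log y_k$ are at least $\pi^2/L$ apart, and $|\log(y/y_k)|\ge1/L$ for $y\in I_j$ and $k\ne j$.

Factor $\Pi(y)$ out of the sum. The $j$-th remaining term has modulus at least $L^4/(CN(y_j))$. By (17), each of the $O(L^2)$ others has modulus at most $CL/N(y_j)$. For large $L$, the sum is therefore at least half of its $j$-th term in modulus. Hence
$$\Big|\sum_k\frac{a_k\tilde e_k(y)}{N(y_k)}\Big|\ge\frac1{CN(y_j)}\prod_{k\ne j}\Big|\frac{y-y_k}{y+y_k}\Big|.$$

Let $\mathcal G(t)=\log\coth(|t|/2)$. Then $\int\mathcal G=\pi^2/2$ and $\int|t|\mathcal G(t)\,dt<\infty$. Minus the logarithm of the last product is $\sum_{k\ne j}\mathcal G(\log y-\log y_k)$. In this sum we may replace $\mathcal G$ by $\min(\mathcal G,\mathcal G(1/L))$, whose total variation is $O(\log L)$.

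The counting function of the points $\log y_k$ differs from the primitive of $\omega$ by at most $1$. Integration by parts therefore bounds the sum by
$$(\mathcal G*\omega)(\log y)+C\log L\le\frac{\pi^2}2\,\omega(\log y_j)+C\log L=\frac{L+\log w(y_j)}2+C\log L.$$
This proves the claim. ∎

**Lemma 5.6.** *For large $L$ and $d=\lfloor4\kappa_HL^2\rfloor$, there are real continuous functions $u_k,v_k\in L^2(\mathbb R)$, $k\le d$, with the following properties.*

*(i) They vanish on $(-\infty,0]$ and have integrable Fourier transforms. Each $u_k$ is a decaying exponential polynomial on $[0,\infty)$.*

*(ii) We have $|u_k|_\varphi\le C$ and $|\hat v_k|^2\le C\varphi$.*

*(iii) If $\max|a_k|=1$, $u=\sum a_ku_k$, $v=\sum a_kv_k$ and $\|(R-1/f)\varphi_1\|_2\le e^{-2L}$, then*
$$\Big|\int R\,\hat u\,\hat v\,d\lambda\Big|\ge L^{-C}e^{-L}.$$

*Proof.* Take $(p,q)$ from (5) and $N(y)=\sqrt{y/\varphi_1(y)}$. Put $u_k=e_k/N(y_k)$, and define $v_k$ by $\tilde v_k(z)=z^{1/2}\tilde u_k(z)$. Properties (i) and (ii) follow from the Paley–Wiener theorem, (17) and (20).

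The function $\tilde u\tilde v$ is analytic in the right half-plane, continuous on its closure, and $O(|z|^{-2})$ at infinity. Hence $\int\hat u\hat v\,d\lambda=0$. By (4) and Poisson's formula,
$$\Big|\int\frac{\hat u\,\hat v}f\,d\lambda\Big|=\Big|\int m\,\hat u\,\hat v\,d\lambda\Big|=\pi\int_0^\infty\tilde u(y)^2\sqrt y\,\nu(y)\,dy.$$
The last integrand is nonnegative. Restrict it to $I_j$, where $|a_j|=1$. Lemma 5.5 gives the lower bound
$$L^{-C}e^{-L}\,\frac{\sqrt{y_j}\,\nu(y_j)\varphi_1(y_j)}{w(y_j)},$$
and the fraction is bounded below by (5). By (ii) and the Cauchy–Schwarz inequality, replacing $1/f$ by $R$ changes the integral by at most $Cd^2e^{-2L}$. This proves (iii). ∎

**Lemma 5.7.** *Let $H>1/2$ and $\Phi_\zeta(t)=e^{-Ht}\int_0^1b_*(se^{-t})\zeta(s)\,ds$. For large $L$, there are $d'\sim L^2/\pi^2$ real functions $\zeta_k\in W^{1,2}(\mathbb R)$ supported in $[0,1]$, and $d'$ points $t_l>0$, such that $\int|\hat\zeta_k|^2|\lambda|^\delta d\lambda\le C$ and*
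$$\max_l|\Phi_\zeta(t_l)|\ge L^{-C}e^{-L}\qquad\text{whenever}\quad\zeta=\sum a_k\zeta_k,\quad\max|a_k|=1.$$

*Proof.* Take $p=q=\frac12$ and $N(y)=y^H$. Keep only the indices with $y_k\ge L^5$. Their number is $d'=L^2/\pi^2+O(L\log L)$. Put
$$\zeta_k(s)=y_k^{-H}\,s\,e_k(-\log s),\qquad0<s\le1.$$
This function vanishes at both endpoints. By (20), $\|e_k\|_2^2\le Cy_k$ and $\|e_k'\|_2^2\le Cy_k^3$. Hence $\|\zeta_k\|_2^2\le Cy_k^{1-2H}$ and $\|\zeta_k'\|_2^2\le Cy_k^{3-2H}$. Hölder's inequality gives $\int|\hat\zeta_k|^2|\lambda|^\delta d\lambda\le Cy_k^{1+\delta-2H}=C$.

Let $Z=\sum a_ky_k^{-H}\tilde e_k$ and $x_l=l+\frac52-H$. By (19),
$$\Phi_\zeta(t)=\sum_{l\ge0}\sigma_l\,e^{-(l+1/2)t}Z(x_l),$$
and the series converges absolutely and uniformly for $t\ge0$.

Let $\phi_k$ have Laplace transform $(z/y_k)^H\tilde e_k(z)$. By (20), $\|\phi_k\|_2^2\le Cy_k$ and $\|t\phi_k\|_2^2\le CL^4/y_k$. Carlson's inequality $\|\phi\|_1^2\le\pi\|\phi\|_2\|t\phi\|_2$ on $(0,\infty)$ then gives $\|\phi_k\|_1\le CL$. For $\phi=\sum a_k\phi_k$,
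$$\int_0^\infty\Phi_\zeta(t)\,\phi(t)\,e^{-(2-H)t}dt=\sum_{l\ge0}\sigma_l\,x_l^HZ(x_l)^2.$$

Let $|a_j|=1$. The interval $I_j$ contains at least $\frac12y_jL^{-4}$ of the points $x_l$. By (19) and Lemma 5.5, each of them contributes at least
$$L^{-C}e^{-L}\,y_j^{H-3/2}\,y_j^{H}\,y_j^{1/2-2H}=L^{-C}e^{-L}/y_j.$$
All other terms are nonnegative. Since $\|\phi\|_1\le CL^3$, we obtain $\sup_{t>0}|\Phi_\zeta(t)|\ge L^{-C}e^{-L}$.

In particular, the bounded functions $\Phi_{\zeta_k}$ are linearly independent. Choose $t_1,\dots,t_{d'}>0$ so that $|\det(\Phi_{\zeta_k}(t_l))|$ is at least half of its supremum. Cramer's rule gives $\sup_t|\Phi_\zeta(t)|\le2\sum_l|\Phi_\zeta(t_l)|$, which completes the proof. ∎
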